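# Wave trains in a single mean-driven population of spiking neurons: a mean-field construction for every connectivity profile

Claude

*Autonomous unpublished manuscript*

## Abstract

In a first-order neural field with constant delay, a single excitatory or inhibitory population cannot lose stability to wave trains, whatever its connectivity profile. Senk et al. proved this and related the field to networks of leaky integrate-and-fire (LIF) neurons. We show that there is no profile for which the exclusion extends to all LIF working points. We use the mean-field model with white noise and its exact transfer function. For sufficiently large mean input, we give one inhibitory and one excitatory parameter set for which, with every symmetric profile, lowering the noise first destabilizes wave trains while the uniform mode stays stable. The nonlinear equations then have exact wave trains of small amplitude, whose stability we do not address. For profiles with nonnegative Fourier transform, such as Gaussians, a strongly driven inhibitory population with suitable synaptic filtering can select any nonzero wave number at which the transform is positive. It can also have arbitrarily many separate unstable bands. At weak noise, a wave instability for every profile is already possible when the mean input, measured from reset, is three times the threshold.

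## 1 Introduction

Traveling waves are a common feature of cortical activity [1], and models are used to infer which circuits can generate them. The standard tool is linear stability analysis of the homogeneous state. A growing mode with nonzero wave number and nonzero frequency signals the onset of wave trains. In rate models with constant delay, the wave number of this mode lies at an extremum of the Fourier transform of the connectivity [2, 3].

Senk et al. [4] drew a structural conclusion from this. The connectivity of a single population is a weight times a probability density, so its transform is largest in modulus at wave number zero. The uniform mode is therefore destabilized first, and wave trains require a second population. They proved this for a first-order neural field, and carried their conditions over to LIF networks by fitting a low-pass filter to the LIF transfer function. The fit is good in the fluctuation-driven regime and, as they note, deteriorates in the mean-driven one. This leaves open whether the exclusion holds for LIF neurons in general, at least for well-behaved profiles such as Gaussians.

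Waves have been found in several related models. Sakaguchi [5] obtained them numerically, for particular kernels, in a nonlocal Fokker–Planck model of integrate-and-fire neurons. They also occur in next-generation neural fields [6, 7] and as finite-amplitude firing patterns in deterministic networks [8]. A separate line of work concerns networks without space. Knight [9] described the resonances of mean-driven neurons, and later studies [10–12] analyzed the resulting instabilities near multiples of the firing rate and their damping by noise. Our construction builds on these resonances. We know of no earlier proof of a wave instability in a single LIF population with constant delay, a Gaussian profile and a stable uniform mode.

Here we construct such instabilities in the mean-driven regime, for all profiles at once. The mechanism is that stronger feedback can restore a stability that weaker feedback has destroyed, known in control theory as conditional stability [13]. The uniform mode receives the full feedback, and the other modes receive every smaller amount. If an intermediate amount is unstable, some nonzero wave number must receive it.

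Results states the model and the theorems, Discussion describes their scope, and the Appendix contains the remaining proofs.

## 2 Results

We first express stability in terms of a scalar gain (Sections 2.1–2.2) and locate the eigenvalues at strong drive (Section 2.3). We then construct wave trains for every profile (Section 2.4), study their wavelength (Section 2.5), and give an explicit range of mean inputs (Section 2.6).

### 2.1 Linearization of the spiking model

Time is measured in units of the membrane time constant. The reset potential is $0$, the threshold is $1$, and there is no refractory period. The probability density $\rho(V,x,t)$ of the potential $V<1$ and the firing rate $\nu(x,t)$ at position $x\in\mathbb R$ obey

$$
\partial_t\rho=\tfrac{\sigma^2}{2}\partial_V^2\rho+\partial_V\big[(V-\mu-I)\rho\big]+\nu\,\delta(V),\qquad
\rho|_{V=1}=0,\qquad \nu=-\tfrac{\sigma^2}{2}\partial_V\rho|_{V=1},
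\tag{1}
$$

$$
\tau_{\rm s}\partial_tI=-I+JK\int p(x-x')\,\big[\nu(x',t-d)-\nu_0\big]\,dx' .
\tag{2}
$$

Here $JK$ is the synaptic weight times the in-degree, $d>0$ is the delay and $\tau_{\rm s}\ge0$ is the synaptic time constant. A *profile* $p$ is any even probability density.

As in [4], a constant external input fixes the working point $(\mu,\sigma)$, whose stationary rate is $\nu_0$, and modulation of the input variance is omitted. We assume $\mu>1$. The period and angular frequency of the noise-free neuron are

$$T=\log\frac{\mu}{\mu-1},\qquad \Omega=\frac{2\pi}{T}.$$

In the variable $y=\sqrt2(V-\mu)/\sigma$, reset and threshold lie at $a=-\sqrt2\mu/\sigma$ and $b=-\sqrt2(\mu-1)/\sigma$. Let $u(y,\lambda)=e^{y^2/4}U(\lambda-\frac12,-y)$, where $U$ is the parabolic cylinder function. The transfer function is [14, 15]

$$
H(\lambda)=\frac{\sqrt2\,\nu_0}{\sigma(1+\lambda)}\,
\frac{u'(b,\lambda)-u'(a,\lambda)}{u(b,\lambda)-u(a,\lambda)} .
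\tag{3}
$$

We use the normalized weight $w=JK\nu_0/(\mu-1)$ and put $\mathcal H=(\mu-1)H/\nu_0$. A mode $e^{ikx+\lambda t}$ satisfies the characteristic equation

$$
(1+\tau_{\rm s}\lambda)\,e^{\lambda d}=c\,\mathcal H(\lambda),\qquad c=c(k)=w\,\widehat p(k).
\tag{4}
$$

This is the equation of [4] before the low-pass fit. The boundary shift used there for colored noise amounts to a change of $\mu$.

### 2.2 Conditions for wave trains

A gain $c$, or a mode with that gain, is called *stable* if Eq 4 has no root with $\operatorname{Re}\lambda\ge0$. It is *unstable* if there is a root with $\operatorname{Re}\lambda>0$. This is the criterion of [4]; see [16] for its relation to decay in the linearized equation without space.

The network has a *pure wave instability* if

1. the uniform mode $k=0$ is stable,
2. no mode has a real root $\lambda\ge0$, and
3. some mode is unstable.

Every growing mode then oscillates in both space and time.

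Now let $\sigma$ vary with $\mu,w,d,\tau_{\rm s}$ fixed. We say there is a *wave onset* at $\sigma_c\in(\sigma_-,\sigma_+)$ if the following hold.

- Conditions 1 and 2 hold throughout $[\sigma_-,\sigma_+]$.
- All modes are stable for $\sigma_c<\sigma\le\sigma_+$.
- At $\sigma_c$ no mode is unstable, but some modes, called critical, have roots $\pm i\omega$ with $\omega>0$.
- Some mode is unstable at $\sigma_-$.

For every profile, $\widehat p$ is continuous, bounded by one in modulus, equal to one at zero, and vanishing at infinity. Hence

$$
\{rw:0<r\le1\}\ \subset\ \{c(k):k\in\mathbb R\}\ \subset\ [-|w|,|w|].
\tag{5}
$$

If $\widehat p\ge0$, a pure wave instability therefore needs an unstable gain between the stable gains $0$ and $w$. A classical crossing argument shows that filters without zeros cannot supply one, whatever their order and however sharp their resonances.

**Proposition 1.** *Replace Eq 4 by $\Pi(\lambda)e^{\lambda d}=c$, where $\Pi$ is a nonconstant real polynomial with all zeros in the open left half-plane. If $\widehat p\ge0$ and the uniform mode is stable, then every mode is stable.*

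*Proof.* Let $\lambda_j$ be the zeros of $\Pi$. At an imaginary root,

$$\operatorname{Re}\Big(\frac{d\lambda}{d\log|c|}\Big)^{-1}=d+\sum_j\operatorname{Re}\frac1{\lambda-\lambda_j}>0 .$$

Roots in the closed right half-plane are bounded for bounded $c$. They therefore cannot leave it as $|c|$ increases. ∎

### 2.3 Eigenvalues at strong drive

We measure the delay and the synaptic time against the firing period:

$$\alpha=\Omega d,\qquad \beta=\Omega\tau_{\rm s},\qquad D=2\pi^2\sigma^2,\qquad A(s)=(1+\beta s)e^{\alpha s}.$$

A gain is *admissible* if $|c|<1$ or $-\pi\beta/(2\alpha)\le c\le0$. For such a gain, $A(s)\ne c$ whenever $\operatorname{Re}s\ge0$. Indeed $|A|\ge1$ there, and $A(s)<0$ forces $\alpha|\operatorname{Im}s|>\pi/2$, hence $|A(s)|>\pi\beta/(2\alpha)$.

For integers $n\ne0$ define

$$
\Lambda_n(c)=\frac{c}{A(in)-c}-Dn^2 .
\tag{6}
$$

**Proposition 2.** *Fix $\alpha>0$, $\beta\ge0$ and $\varepsilon>0$. Let $c$ range over a compact set of admissible gains and $D$ over a compact subset of $(0,\infty)$. For all sufficiently large $\mu$, uniformly in $c$ and $D$:*

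*(i) Every root of Eq 4 with $\operatorname{Re}\lambda\ge0$ lies within $\varepsilon$ of $in\Omega+\Lambda_n(c)$ for some $n\neq0$.*

*(ii) If $\operatorname{Re}\Lambda_n(c)\ge\varepsilon$, there is a root within $\varepsilon/2$ of $in\Omega+\Lambda_n(c)$.*

Eq 6 does not assume weak coupling. As the gain grows, $\Lambda_n$ moves along a circle through $-Dn^2$ and $-Dn^2-1$. These points correspond to a pole and a zero of the transfer function. The circle can enter the right half-plane and leave it again.

### 2.4 Wave trains for every profile

**Theorem 1.** *Let $\tau_{\rm s}=0$, and take either*

$$w=-\tfrac38,\quad d=\tfrac T3\quad\text{(inhibitory)}\qquad\text{or}\qquad w=\tfrac38,\quad d=\tfrac T6\quad\text{(excitatory)}.$$

*There is $\mu_0$ such that the following hold for every $\mu\ge\mu_0$ and every profile.*

*(a) There is a wave onset at some $\sigma_c\in(0.06,1)$, and $\sigma_c$ does not depend on the profile. As $\mu\to\infty$, the onset and its critical modes satisfy*

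$$
2\pi^2\sigma_c^2\to\frac1{\sqrt3}-\frac12,\qquad
\widehat p(k)\to\frac83\,(2-\sqrt3),\qquad
\omega-\Omega\to-\frac{\operatorname{sgn}w}{2\sqrt3}.
\tag{7}
$$

*(b) Let $\sigma=0.06$. For every sufficiently small $\varepsilon>0$ there are $k,\omega>0$ and a weak solution of Eqs 1–2, with $\rho$ a probability density, that is a $2\pi$-periodic function of $\omega t-kx$ and satisfies*

$$I=\varepsilon\cos(\omega t-kx)+O(\varepsilon^2).$$

The limiting noise level is $\sigma_c\approx0.063$, or about 0.9 mV for a threshold 15 mV above reset. For a Gaussian profile, the limiting wavelength is about 7.7 standard deviations.

The static gain $JK\,H(0)$ tends to $\pm3/8$. A first-order neural field with this gain is stable for every profile and every delay.

### 2.5 Wavelength and number of unstable bands

In Eq 7 the wave number is selected by a level of $\widehat p$ rather than by an extremum. With synaptic filtering, that level can be chosen freely.

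**Theorem 2.** *Let $p$ be a profile with $\widehat p\ge0$.*

*(a) Let $k^*\ne0$ with $\widehat p(k^*)>0$, and let $\varepsilon>0$. There are $\mu>1$, $w<0$ and $d,\tau_{\rm s}>0$ giving a wave onset at which $k^*$ is critical and every critical $k$ satisfies $|\widehat p(k)-\widehat p(k^*)|<\varepsilon$.*

*(b) For every $N\ge1$ there are $\mu>1$, $w<0$ and $\sigma,d,\tau_{\rm s}>0$ giving a pure wave instability in which the set of unstable $k>0$ has at least $N$ components.*

For Gaussian and exponential profiles, $\widehat p$ is positive and strictly decreasing in $|k|$. Part (a) then says that every wavelength occurs at onset for some choice of neuron and synapse parameters.

### 2.6 An explicit range of mean inputs

The preceding theorems do not say how large $\mu$ must be. At weak noise an explicit bound is available.

**Theorem 3.** *Let $\mu\ge3$, $\tau_{\rm s}=0$, $d=T/3$ and $w=-9/10$. There is $\sigma_0(\mu)>0$ such that, for $0<\sigma<\sigma_0(\mu)$ and every profile, the network has a pure wave instability.*

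For a membrane time constant of 20 ms, $\mu=3$ corresponds to a firing rate of about 123 Hz and a delay of 2.7 ms.

## 3 Discussion

The neural-field theorem of [4] rests on two facts. The profile gives the uniform mode the largest gain, and the low-pass filter makes the largest gain the least stable. The first holds for any single population. The second is a property of the neuron model, and it fails for mean-driven LIF neurons. No further hypothesis on the profile can repair this, because the parameters of Theorems 1 and 3 work for all profiles.

Two inferences about anatomy therefore depend on the working point. A wave instability need not indicate a second population. And even for a Gaussian profile, its width alone gives neither an upper nor a lower bound on the wavelength at onset.

The rational ratios $d/T$ only simplify the calculations. For fixed $\mu$ and $\sigma$, the roots in the closed right half-plane are bounded uniformly in $d$ and $\tau_{\rm s}$ (Section 4.1). Our pure wave instabilities thus persist under small changes of $w$, $d$ and $\tau_{\rm s}$.

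All our examples are mean-driven, so they do not conflict with the fluctuation-driven simulations of [4]. They concern the mean-field equations with white noise, not finite networks. In particular, $\tau_{\rm s}$ in Theorem 2 filters only the recurrent input. Whether the wave trains of Theorem 1(b) attract nearby solutions remains open.

## 4 Appendix

### 4.1 Estimates for the transfer function

We use the standard relations [17, Sections 12.2, 12.8, 12.9]

$$u''-yu'=\lambda u,\qquad u'(y,\lambda)=\lambda u(y,\lambda+1),\qquad u\sim|y|^{-\lambda}\quad(y\to-\infty).$$

Put $B=|b|$, so that $|a|=Be^T$, and define

$$m=\frac{u'}{u},\qquad \phi(\lambda)=\frac{u(a,\lambda)}{u(b,\lambda)}=\exp\Big(-\int_a^b m\,dy\Big),\qquad R(\lambda)=\frac{B\,m(b,\lambda)}{1+\lambda}.$$

The recurrence gives

$$
\mathcal H(\lambda)=R(\lambda)\,\frac{1-\phi(\lambda+1)}{1-\phi(\lambda)},\qquad
\frac{\phi(\lambda+1)}{\phi(\lambda)}=\frac{m(a,\lambda)}{m(b,\lambda)} .
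\tag{8}
$$

The function $\phi$ is the Laplace transform of the interspike-interval density [18]. Hence $|\phi|<1$ in the closed right half-plane except at $\lambda=0$, where the singularity of $\mathcal H$ is removable.

Assume from now on that $B\ge4$, $\operatorname{Re}\lambda\ge0$, $\lambda\neq0$ and $y\le b$. Let

$$S=\sqrt{y^2+4\lambda},\qquad m_0=\frac{y+S}2=\frac{2\lambda}{|y|+S}.$$

Then $|S|$ increases with $|y|$, and

$$
\operatorname{Re}S\ge\max\Big(|y|,\frac{|S|}{\sqrt2}\Big),\qquad
\frac{|\lambda|}{|S|}\le|m_0|\le\min\Big(|S|,\frac{|\lambda|}{|y|}\Big),\qquad
m_0^2+|y|m_0=\lambda,\qquad m_0'=\frac{m_0}S .
$$

**Lemma 1.** *We have $m=m_0(1+h)$ with $|h|\le2/|S|^2$.*

*Proof.* The Riccati equation $m'=\lambda+ym-m^2$ becomes

$$h'=-Sh-m_0h^2-\frac{1+h}S,$$

and $h\to0$ as $y\to-\infty$. Fix $y_1\le b$ and set $h_1=2/|S(y_1)|^2\le1/8$. At any $y\le y_1$ where $|h|=h_1$,

$$|h|'\le|S|\,h_1\Big(-\frac1{\sqrt2}+\frac18+\frac9{16}\Big)<0 .$$

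So $|h|$ cannot reach $h_1$ from below. In particular $m$ stays finite and $u$ has no zero. ∎

The lemma yields three estimates with absolute constants:

$$
|R|\le1+\frac2{B^2},\qquad R=\frac{\lambda}{1+\lambda}\Big[1+O\Big(\frac{1+|\lambda|}{B^2}\Big)\Big],
\tag{9}
$$

$$
\frac{\phi(\lambda+1)}{\phi(\lambda)}=e^{-\Theta}\,\big[1+O(B^{-2})\big],\qquad |\Theta|\le T,\qquad \Theta=T\Big[1+O\Big(\frac{|\lambda|}{B^2}\Big)\Big],
\tag{10}
$$

$$
\log\phi=-\lambda T+v\lambda^2+O\Big(\frac{T|\lambda|}{B^2}+\frac{T|\lambda|^3}{B^4}\Big),\qquad v=\frac{1-e^{-2T}}{2B^2}.
\tag{11}
$$

For Eq 9, use $m_0=(\lambda-m_0^2)/|y|$. For Eq 10, use Eq 8 and $m_0'/m_0=1/S$, with $\Theta=\int_a^b dy/S$ and $\big|S^{-1}-|y|^{-1}\big|\le2|\lambda|/|y|^3$. For Eq 11, integrate

$$m=\frac\lambda{|y|}-\frac{\lambda^2}{|y|^3}+O\Big(\frac{|\lambda|}{|y|^3}+\frac{|\lambda|^3}{|y|^5}\Big).$$

We also need a bound at high frequency. Taking real parts in $m_0^2+|y|m_0=\lambda$ gives $|m_0|^2\le\operatorname{Re}m_0\,\operatorname{Re}S$. For $|\lambda|\ge4$ it follows that

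$$\operatorname{Re}m\ge\frac{|m_0|}{|S|^2}\big(|m_0||S|-2\big)\ge\frac{|\lambda|^2}{2(a^2+4|\lambda|)^{3/2}} .$$

The right side increases with $|\lambda|$. Integration over $[a,b]$ gives

$$
|\phi(\lambda)|\le\exp\Big[-\frac{(1-e^{-T})L^2}{23}\Big]\qquad\text{if }1\le L\le|a|\text{ and }|\lambda|\ge L|a| .
\tag{12}
$$

For fixed $(\mu,\sigma)$, Lemma 1 and Eq 12 imply $\mathcal H=O(|\lambda|^{-1/2})$, locally uniformly in these parameters. The left side of Eq 4 has modulus at least one. Its roots in the closed right half-plane are therefore bounded for bounded gains, uniformly in $d$ and $\tau_{\rm s}$.

### 4.2 Proof of Proposition 2

Let $\mu\to\infty$, so that $T\to0$. The quantities $B$, $|a|$ and $\Omega$ are then all of order $1/T$. Write $s=\lambda/\Omega$ and $\Delta=1-\phi(\lambda+1)/\phi(\lambda)$. Then

$$\mathcal H=R\Big(1+\frac{\Delta\,\phi}{1-\phi}\Big).$$

By Eq 10, $\Delta=O(T)$ throughout the closed right half-plane. For bounded $s$, Eqs 9–11 and $v=\frac12\sigma^2T^3[1+O(T)]$ give

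$$R=\frac{\lambda}{1+\lambda}[1+O(T)],\qquad \Delta=T[1+O(T)],\qquad \log\phi=-2\pi s+TDs^2+O(T^2|s|).$$

Every sequence of points in the closed half-plane has a subsequence of one of four types.

1. **$|s|\to\infty$.** Eq 12 gives $|1-\phi|/T\to\infty$, so $\limsup|\mathcal H|\le1$.
2. **$s\to s_0\notin i\mathbb Z$.** Then $1-\phi$ stays away from zero, and $\mathcal H\to1$.
3. **$s\to0$.** Then $1-\phi=\lambda T[1+o(1)]$, so $\mathcal H=[1+o(1)]\,[\lambda+1+o(1)]/(\lambda+1)\to1$. This includes $\lambda=0$ by continuity.
4. **$s\to in$ with $n\neq0$.** Write $\lambda=in\Omega+z$. Since $|z+Dn^2|\ge D$, we have $1-\phi=T(z+Dn^2)[1+o(1)]$. Hence $\mathcal H=1+(z+Dn^2)^{-1}+o(1)$.

Suppose that (i) fails along a sequence of roots of $A(s)=c\mathcal H$. Pass to a subsequence of one type on which $c$ and $D$ converge.

Type 1 is impossible, because $|A(s)|\to\infty$ if $\beta>0$, while $|A(s)|\ge1>|c|$ if $\beta=0$. Types 2 and 3, and type 4 with unbounded $z$, would give $A(s_0)=c$ at the limit $s_0$, contrary to admissibility. In the remaining case we have, uniformly for bounded $z$ with $\operatorname{Re}z\ge0$,

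$$
A(s)-c\mathcal H=\big(A(in)-c\big)\,\frac{z-\Lambda_n(c)}{z+Dn^2}+o(1).
\tag{13}
$$

Thus $z-\Lambda_n(c)\to0$, a contradiction. This proves (i).

The first term in Eq 6 is bounded uniformly in $n$ and $c$, so (ii) concerns finitely many $n$. It follows from Eq 13 and Rouché's theorem on the circle $|z-\Lambda_n|=\varepsilon/2$. ∎

### 4.3 Onset of wave trains

Write $\operatorname{Re}\Lambda_n=G_n(c)-Dn^2$, and note that $G_{-n}=G_n$.

**Lemma 2.** *Let $\mathcal C$ be a compact interval of admissible gains containing all $c(k)$. Suppose $G_1$ attains its maximum $D_*$ on $\mathcal C$ at a single point $c_*$, strictly between $0$ and $w$. Suppose also that $0<D_-<D_*<D_+$ and*

$$G_1(w)<D_-,\qquad G_n(c)<n^2D_-\quad(n\ge2,\ c\in\mathcal C).$$

*Then for large $\mu$ there is a wave onset at some $D_c\in(D_-,D_+)$. The required size of $\mu$, the value $D_c$ and the critical gains are independent of the profile. As $\mu\to\infty$, we have $D_c\to D_*$, the critical gains tend to $c_*$, and $\omega-\Omega\to\operatorname{Im}\Lambda_1(c_*)$.*

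*Proof.* The $G_n$ are uniformly bounded, so the strict inequalities hold with a uniform margin. Let $(c,D)\in\mathcal C\times[D_-,D_+]$. By Proposition 2(i), any root in the closed right half-plane satisfies, up to conjugation,

$$
\lambda=i\Omega+\Lambda_1(c)+o(1),\qquad G_1(c)\ge D-o(1).
\tag{14}
$$

No such root is real, and none exists for $c=w$ or for $D=D_+$. By Proposition 2(ii), $c_*$ is unstable at each fixed $D\in[D_-,D_*)$ once $\mu$ is large.

By Section 4.1, the pairs $(c,D)$ that have a root in the closed half-plane form a compact set. Let $D_c$ be the largest $D$ in this set. Then $D_c\to D_*$. At $D_c$ these roots are imaginary, since a root with positive real part would persist for larger $D$. Their gains tend to $c_*$ by Eq 14. By Eq 5, every profile attains these gains, and $c_*$ itself, at nonzero wave numbers. ∎

**Proof of Theorem 1(a).** Take $\mathcal C=[-\frac38,\frac38]$ and $\beta=0$, with $\alpha=2\pi/3$ in the inhibitory case and $\alpha=\pi/3$ in the excitatory case. Define

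$$f(\gamma)=\operatorname{Re}\frac{\gamma e^{i\pi/3}}{1-\gamma e^{i\pi/3}}=\frac{\gamma(\frac12-\gamma)}{1-\gamma+\gamma^2}.$$

In both cases $G_1(c)=f(c\operatorname{sgn}w)$. The derivative $f'$ has the sign of $\gamma^2-4\gamma+1$. On $\mathcal C$ the unique maximum of $f$ is therefore at $\gamma=2-\sqrt3<\frac38$, with value

$$D_*=\frac1{\sqrt3}-\frac12=0.0773\ldots$$

Take $D_-=2\pi^2(0.06)^2=0.0710\ldots$ and $D_+=2\pi^2$. The remaining hypotheses of Lemma 2 hold:

- $G_1(w)=f(\frac38)=\frac3{49}<D_-$.
- If $n\ge2$ and $3\nmid n$, then $G_n(c)=f(\pm c)\le D_*<4D_-$.
- If $3\mid n$, then $A(in)=\pm1$ and $G_n(c)\le\frac35<9D_-$.

Finally, $1-\gamma+\gamma^2=3\gamma$ at the maximum, so $\operatorname{Im}\Lambda_1(c_*)=-\operatorname{sgn}(w)/(2\sqrt3)$. ∎

**Proof of Theorem 2(a).** Let $r=\widehat p(k^*)$. Since $p$ is a density and $k^*\ne0$, we have $0<r<1$. Take $\alpha=\pi$, $\beta=2/r$ and $\mathcal C=[-1/r,0]$, which is admissible. Then

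$$G_n(c)=\frac{\gamma(1-\gamma)}{(1-\gamma)^2+n^2\beta^2},\qquad \gamma=(-1)^nc .$$

This is positive only for $0<\gamma<1$. For $n=1$ it has exactly one critical point $\gamma_*$ there, given by $1-\gamma_*=\beta(\sqrt{1+\beta^2}-\beta)$. Let $D_*$ be the value at this maximum. Then $G_n\le D_*$ for all $n$.

Put $w_0=-\gamma_*/r$, and choose $D_-$ strictly between $\max\{D_*/4,\,G_1(w_0)\}$ and $D_*$. Lemma 2 applies with $D_+=2D_*$, uniformly for $w$ near $w_0$. The critical gains constructed in its proof do not depend on $w$. For large $\mu$, pick one of them, $c_0$, and set $w=c_0/r$.

Then $w\to w_0$ as $\mu\to\infty$, the mode $k^*$ is critical, and $\widehat p(k)\to r$ uniformly over all critical modes. ∎

### 4.4 Arbitrarily many unstable bands

**Proof of Theorem 2(b).** Let $\kappa=1/(N+2)$. For small $\alpha>0$ set

$$\beta=\alpha^{-2},\qquad D=\frac{\alpha^2(1-\kappa^2)}4,\qquad c=-\frac{\xi}{2\alpha},\quad 0\le\xi\le N(N+1),$$

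and let $w$ be the gain with $\xi=N(N+1)$. These gains are admissible when $\alpha$ is small. We have

$$G_n=\frac{c\,(\operatorname{Re}A(in)-c)}{|A(in)-c|^2},\qquad \operatorname{Re}A(in)=\cos n\alpha-\frac{n\sin n\alpha}{\alpha^2},\qquad |A(in)|\ge \frac n{\alpha^2}.$$

Hence $G_n=O(\alpha^2)$ uniformly in $n\geq1$ and $\xi$. It follows that $\operatorname{Re}\Lambda_n\le-\alpha^2$ for all $n$ above a bound independent of $\alpha$. For each of the remaining $n$,

$$\alpha^{-2}\operatorname{Re}\Lambda_n\longrightarrow\frac{\kappa^2n^4-(\xi-n^2)^2}{4n^2}\qquad(\alpha\to0).$$

Let $1\le j\le N$. At $\xi=j^2$ the limit is positive for $n=j$. At $\xi=j(j+1)$ it is negative for every $n$, because $|\xi/n^2-1|\ge1/(j+1)>\kappa$.

Fix $\alpha$ so small that these signs hold, and then take $\mu$ large. By Proposition 2, the $N$ gains with $\xi=j^2$ are unstable, and the interlacing gains with $\xi=j(j+1)$, including $w$, are stable. No mode has a real nonnegative root. Eq 5 and the continuity of $c(k)$ give at least $N$ components. ∎

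### 4.5 The weak-noise limit

**Proof of Theorem 3.** Fix $\mu\ge3$, so that $q=e^{-T}\ge2/3$ and $T<0.406$. Let $\sigma\to0$, that is, $B\to\infty$. For $\lambda\ne0$, Eq 4 reads

$$
1-\phi(\lambda)=c\,e^{-\lambda d}R(\lambda)\,[1-\phi(\lambda+1)],\qquad |c|\le0.9 .
\tag{15}
$$

Divide by $\lambda$. By Eqs 9–11, both sides converge uniformly on bounded subsets of the closed right half-plane. The limiting equation is

$$
E(\lambda)=c\,e^{-\lambda d}E(\lambda+1),\qquad E(\lambda)=\int_0^Te^{-\lambda t}\,dt .
\tag{16}
$$

*Location of roots.* Consider a sequence of roots with $\operatorname{Re}\lambda\ge0$. Since $|cR|\le0.9+o(1)$, Eq 15 prevents $\phi(\lambda)$ and $\phi(\lambda+1)$ from both tending to zero. Eq 12 then forces $|\lambda|=O(B)$, and Eq 11 forces $\operatorname{Re}\lambda$ to be bounded.

In particular, real roots would accumulate at a root $\lambda\ge0$ of Eq 16. There is none, because $E$ is positive and decreasing on the real axis. This proves condition 2.

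*An unstable gain.* At $c=0$, Eq 16 has the simple root $i\Omega$, with

$$\frac{d\lambda}{dc}=\frac{1-q}T\,\frac{i\Omega}{1+i\Omega}\,e^{-2\pi i/3}.$$

This has negative real part, since $\arctan(1/\Omega)<0.065$. A fixed small negative gain thus gives a root in the open right half-plane. By Hurwitz's theorem the root persists for small $\sigma$. Eq 5 now gives condition 3.

*The uniform mode.* Let $c=-0.9$ and define

$$W(z,\Gamma)=z^3\,\frac{1+q\Gamma}{1+\Gamma},\qquad
W_0(\lambda)=W\Big(e^{-\lambda d},\frac{0.9\,\lambda e^{-\lambda d}}{1+\lambda}\Big),\qquad W_\infty(z)=W(z,0.9z).$$

A bounded sequence of roots would give $W_0(\lambda)=1$ at some $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$. Along an unbounded sequence we may assume $e^{-\lambda d}\to z$ and $e^{v\lambda^2}\to\eta$, where $|z|\le1$ and $0<\eta\le1$. Eq 15 would then give $\eta W_\infty(z)=1$. It therefore suffices to show that $W_0$ and $W_\infty$ avoid the ray $[1,\infty)$, apart from $W_0(0)=1$.

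We begin with boundary values. Let $|z|=1$ and $\Gamma=0.9\cos\chi\,e^{i\chi}z$. Here $\chi=0$ for $W_\infty$, and $\chi=\arctan(1/\omega)$ for $W_0(i\omega)$ with $\omega>0$. Negative $\omega$ follow by conjugation. If $|W|\ge1$, then

$$
\cos\arg(-\Gamma)\ge\tfrac12(1+q)|\Gamma|\ge0.75\cos\chi .
\tag{17}
$$

For $W_0(i\omega)$ we have $\arg\Gamma=\chi-\omega d$. Eq 17 first forces $\omega d>\pi/2$, hence $\chi<0.09$. It then forces $\omega d>2\pi/3$, hence $\chi<0.065$. In both cases, therefore,

$$|\arg(-z)|<\arccos(0.748)+0.065<0.791 .$$

The map $\Gamma\mapsto(1+q\Gamma)/(1+\Gamma)$ sends $|\Gamma|\le0.9$ to the disc with center $(1-0.81q)/0.19$ and radius $0.9(1-q)/0.19$. On this disc the argument has modulus at most $\arcsin\frac{15}{23}<0.711$. Hence

$$|\arg(-W)|<3(0.791)+0.711<\pi,$$

and $W\notin[1,\infty)$.

If $W_\infty$ met the ray on the closed unit disc, the open mapping theorem would place its largest value on the ray at a boundary point. We have just excluded this.

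All limit values of $W_0$ at infinity are values of $W_\infty$. So the set of $\lambda$ in the closed half-plane with $W_0(\lambda)\in[1,\infty)$ is compact. By the open mapping theorem, the largest value of $W_0$ on this set is attained only on the imaginary axis. That value is therefore $1$, and it is attained only at $\lambda=0$. This proves condition 1. ∎

### 4.6 Wave trains of the nonlinear equations

**Proof of Theorem 1(b).** We use a Lyapunov–Schmidt reduction. In the variable $y$, with $\iota=\sqrt2I/\sigma$, Eq 1 becomes

$$\partial_tP=\mathcal LP-\iota P'+\nu\delta_a,\qquad \mathcal LP=P''+(yP)',\qquad P(b)=0,\qquad \nu=-P'(b).$$

Let $P_0$ be the stationary density and $X=L^2((-\infty,b),e^{y^2/2}dy)\subset L^1$. With the Dirichlet condition, $-\mathcal L$ is self-adjoint on $X$ and bounded below by a positive constant. Its quadratic form is

$$\|P'+yP\|^2=\|P'\|^2-\|P\|^2,$$

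which is therefore equivalent to $\|P'\|^2$. The source $\delta_a$ is bounded on the form domain.

*One Fourier component.* Let $\lambda\in i\mathbb R$ and $g\in X$ with $\int g=0$. We solve

$$(\lambda-\mathcal L)P=g+\nu\delta_a,\qquad \int P=0 .$$

Integration gives $\lambda\int P-P'(b)=\nu$. So the constraint implies the flux condition, and is equivalent to it for $\lambda\neq0$. At $\lambda=0$ the constraint determines $\nu$, because $\int(-\mathcal L)^{-1}\delta_a=1/\nu_0$. For $\lambda\ne0$, integration against $u(\cdot,\lambda)$ determines

$$
\nu=\frac{\int ug}{u(b)-u(a)} .
\tag{18}
$$

Green's identity reads

$$\int\big(\lambda|u|^2+|u'|^2\big)e^{-y^2/2}dy=e^{-b^2/2}\,m(b,\lambda)\,|u(b)|^2 .$$

Its imaginary part, Lemma 1 and Eq 12 give $|\nu|\le C\|g\|$, uniformly for $\lambda=in\omega$ with $n\in\mathbb Z$ and $\omega$ in a compact subset of $(0,\infty)$. The Lax–Milgram theorem then gives $\|P'\|\le C\|g\|$. Also $\int P'=0$, and the solution is continuous in $\lambda$.

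*Periodic input.* Let $\iota=\sum\iota_ne^{in\omega t}$ be real and small in the algebra $\ell^1$ of absolutely convergent Fourier series. Let $\mathcal K$ and $\mathcal N$ apply the maps $g\mapsto P'$ and $g\mapsto\nu$ to each Fourier component. A periodic solution of unit mass is obtained from

$$P'=P_0'-\mathcal K(\iota P'),\qquad \nu-\nu_0=-\mathcal N(\iota P').$$

A Neumann series solves the first equation in $\ell^1(\mathbb Z;X)$. Thus $\nu-\nu_0\in\ell^1$ is analytic in $\iota$, with locally uniform bounds, and continuous in $\omega$. Its linear part is given by Eq 3. This follows from Eq 18 with $g=-P_0'$ and the identity $(1+\lambda)\int u'P_0=\nu_0[u'(b)-u'(a)]$.

For small $\iota$ we have $\nu>0$. Testing the equation with the negative part $P_-$ and integrating over a period gives

$$\int\|P_-'\|^2dt\le C\sup|\iota|\int\|P_-'\|^2dt .$$

Hence $P\ge0$ for small $\iota$.

*Self-consistency.* Insert $I=\sum I_ne^{in(\omega t-kx)}$, with $I_{-n}=\overline{I_n}$, into Eq 2. This gives

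$$
F_n(k,\omega)\,I_n=\mathcal R_n(I,k,\omega),\qquad F_n=1-c(nk)\,e^{-in\omega d}\,\mathcal H(in\omega).
\tag{19}
$$

The remainder $\mathcal R$ is jointly continuous with values in $\ell^1$. It has size $O(\|I\|^2)$, and its Lipschitz constant in $I$ is $O(\|I\|)$.

We use the notation of Section 4.3, with $D=D_-$. Choose $c_1$ strictly between $c_*$ and $w$ with $G_1(c_1)<D_-$. Let $0<k_1<k_2$ be the first positive wave numbers at which $c(k)$ equals $c_1$ and $c_*$, respectively. Fix $M>\max_{\mathcal C}|\operatorname{Im}\Lambda_1|$ and consider the rectangle

$$k_1\le k\le k_2,\qquad |\omega-\Omega|\le M .$$

For large $\mu$, Eq 14 shows that $F_n\ne0$ on this rectangle for all $n\ne\pm1$, including $n=0$. Moreover $F_n\to1$ uniformly as $|n|\to\infty$. Set $I_{\pm1}=\varepsilon/2$. For small $\varepsilon$, the contraction principle solves Eq 19 for the other coefficients. They are $O(\varepsilon^2)$ in $\ell^1$ and continuous in $(k,\omega)$.

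The equation for $n=1$ remains, and it reads $F_1=O(\varepsilon)$. By Eq 13, multiplication by a continuous nonvanishing factor turns it into

$$i(\omega-\Omega)-\Lambda_1(c(k))+o(1)+O(\varepsilon)=0 .$$

The term $o(1)$ vanishes as $\mu\to\infty$, uniformly in the profile. Take $\mu$ large and then $\varepsilon$ small. The real part of the left side is positive at $k=k_1$ and negative at $k=k_2$. Its imaginary part has opposite signs at $\omega=\Omega\pm M$. The Poincaré–Miranda theorem gives a zero in the rectangle, and with it the wave train. ∎
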